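# A Characterisation of the Achievable Regret Bounds for Finite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite-time regret bounds can be achieved in finite-armed bandits with subgaussian noise. A bound may depend on the horizon, on the identity of the optimal arm and on every gap. If it is non-increasing in the gaps and mildly regular, then it is achievable up to a constant factor if and only if it satisfies one explicit inequality. The factor depends on neither the horizon nor the number of arms, and it can be taken close to one when the logarithmic terms dominate.

## 1 Introduction

Lattimore [2016] proves upper and lower bounds for subgaussian bandits that agree up to iterated logarithms, and names precise finite-time lower bounds as perhaps the main open problem for this model. Regret on one instance can be traded against regret on another, so a full answer has to say which *functions* of the instance can bound the regret of some strategy. This article gives such an answer.

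There are $K\ge2$ arms with means $\mu\in[-1,1]^K$, and the horizon $n$ is known. Playing arm $i$ returns $\mu_i$ plus independent $1$-subgaussian noise whose law depends only on $i$. With $\Delta_i=\max_j\mu_j-\mu_i$ and $I_t$ the arm played in round $t$, the regret of a strategy $\pi$ is $R^\pi_\mu(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t}$.

Let $\mathcal D$ be the set of $d\in[0,1]^K$ with exactly one zero entry, ordered coordinatewise, and let $d_{\min}$ be the smallest positive entry. A mean vector with a unique optimal arm has gap vector $d(\mu)=(\min\{1,\Delta_j\})_j\in\mathcal D$.

A **bound** is a non-increasing function $F:\mathcal D\to[K,\infty)$, which may depend on $n$. It is **achievable** if some strategy has $R^\pi_\mu(n)\le F(d(\mu))$ for all such $\mu$ and all noise laws. So a bound promises regret at most $F(d)$ whenever the arm with $d_i=0$ leads each arm $j$ by at least $d_j$.

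Let $d^k$ be the vector with $d^k_k=0$ and $d^k_j=\max\{d_j,d_k\}$ for $j\ne k$. Up to a factor of two, this is the gap vector after the mean of arm $k$ is raised by $2d_k$. Define
$$
\mathcal LF(d)=\sum_{k:d_k>0}\phi\big(d_k,F(d^k)\big),\qquad\text{where }\ \phi(x,y)=\frac2x\log\Big(1+\frac{nx}{y}\Big).\tag{1}
$$

For $L,p\ge1$, call $F$ **$(L,p)$-regular** if every $d\in\mathcal D$ and every discrete random $D\in\mathcal D$ with $D\le d$ and $D_{\min}=d_{\min}$ satisfy
$$
\mathbb E[F(D)]\le L\,F(d)\max_{j:d_j>0}\mathbb E\big[(d_j/D_j)^p\big].\tag{2}
$$
This does not restrict how $F$ depends on the optimal arm or on $d_{\min}$. It holds with $L=1$ for $f_0(d_{\min})+\sum_{j:d_j>0}f_j(d_j)$ when $x^pf_j(x)$ is non-decreasing for each $j\ge1$, and it is preserved by sums and infima. It therefore covers $\sqrt{Kn}$, $\sum_j\log(n)/d_j$ and $K\log(n)/d_{\min}$, their minima, and their versions with arm-dependent weights. Call $F$ **doubling** if $F(d/2)\le LF(d)$ for all $d$.

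**Theorem 1.** *Let $F$ be a bound.*

*(a) If $F$ is achievable, even only for standard Gaussian noise, then $\mathcal LF\le400F$.*

*(b) If $F$ is $(L,p)$-regular and $\mathcal LF\le\kappa F$, then $d\mapsto C(\kappa+L)F(d/C)$ is achievable, where $C\ge1$ depends only on $p$.*

Since $\mathcal LF\le c\,\mathcal L(cF)$ for $c\ge1$, a regular doubling bound is achievable up to a constant factor **if and only if** $\mathcal LF=O(F)$. None of the constants depends on $n$, $K$ or $d$.

The same inequality determines the leading constant. Let $H(d)=\sum_{k:d_k>0}1/d_k$.

**Theorem 2.** *Let $F$ be an $(L,p)$-regular doubling bound and $\gamma\in(0,1)$. There is a $C$ depending only on $\gamma,L,p$ such that:*

*(a) If $F$ is achievable for standard Gaussian noise, then $\mathcal LF\le(1+\gamma)F+CH$.*

*(b) The bound $(1+\gamma)\sup_{d'\ge d}\mathcal LF(d')+\gamma F(d)+CH(d)$ is achievable. In particular, if $\mathcal LF\le F$, then $(1+2\gamma)F+CH$ is achievable.*

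One consequence is that there is a smallest bound among those that are symmetric, meaning invariant under relabelling of the arms.

**Corollary 3.** *Let $\Psi(d)$ be the unique positive solution of*
$$
\Psi=K+\sum_{k:d_k>0}\frac2{d_k}\log\Big(1+\frac{nd_k}{\Psi}\Big).
$$
*A universal multiple of $\Psi$ is achievable, and so is $(1+\gamma)\Psi+C_\gamma H$ for every $\gamma>0$. Every achievable symmetric bound, regular or not, is at least $\Psi/401$.*

Another is the trade-off faced by a learner who is told, perhaps wrongly, that arm 1 is optimal.

**Corollary 4.** *Let $f:(0,1]\to[K,\infty)$ be non-increasing, let $\psi(x)=\sup_{x\le z\le1}\phi(z,f(z))$, and suppose $K\psi\le f$. Put $F(d)=K+\sum_{k\ne1}\psi(d_k)$ if $d_1=0$ and $F(d)=f(d_{\min})$ otherwise. Then $CF(d/C)$ is achievable for a universal $C$. Any achievable bound that is at most $F$ wherever $d_1>0$ is at least $F/401$ wherever $d_1=0$.*

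The closest earlier result is the Pareto frontier of Lattimore [2015b], which treats bounds that equal a number $B_i$ whenever arm $i$ is optimal. For these, $\mathcal LF\le F$ reads $2\sum_{k\ne i}n/B_k\le B_i$, which is his condition up to constants. At the other extreme, if $F=n^{o(1)}$ for fixed gaps, then $\mathcal LF\sim2H\log n$, the rate of Lai and Robbins [1985].

Between these extremes, Lattimore [2015a, 2016, 2018] analyses particular symmetric bounds, and the upper bounds in Corollary 3 are of the same kind as his. Those papers and Garivier et al. [2019] also give finite-time lower bounds by the change of measure that we use for part (a) of both theorems. The main contribution here is the converse: for regular bounds, raising one arm at a time yields every constraint there is.

**Intuition for the criterion.** On the instance $d^k$ a strategy can afford to discard arm $k$ with probability about $F(d^k)/(nd_k)$. Reaching this confidence on the instance $d$ costs $\phi(d_k,F(d^k))$, and summing over $k$ gives the necessary condition.

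For the converse we use this confidence level with estimated gaps, in the spirit of the Optimally Confident UCB algorithm [Lattimore, 2015a]. The difficulty is that the estimates need not be close to the truth. An asymmetric bound can force some arms to be abandoned long before their gaps are known, which changes the confidence required for the others. The solution is to bound the exploration cost by $\mathcal LF(d')$ for a random vector $d'\ge d$ read off from the run of the algorithm. The criterion holds at every vector, so $\mathcal LF(d')\le F(d')\le F(d)$ however large $d'$ is.

## 2 Concentration

Fix an integer $M\ge5$ and put $\varepsilon=1/M$ and $\rho=1+\varepsilon$. In this section $X_1,X_2,\dots$ are i.i.d. with mean $\delta\in[-3,3]$ and satisfy $\mathbb Ee^{\lambda(X_1-\delta)}\le e^{\rho\lambda^2/2}$ for all $\lambda$. Their partial sums are $S_s$.

**Remark on constants.** $O(\cdot)$ hides universal constants, and $O_\varepsilon(\cdot)$ hides constants that depend only on $\varepsilon$.

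The process $\exp(\lambda(S_s-\delta s)-\rho\lambda^2s/2)$ is a supermartingale. Ville's inequality with $\lambda=\pm x/\rho$ gives the first lemma.

**Lemma 5.** *For $x,u>0$, $\ \mathbb P\{\exists s\ge u:|S_s/s-\delta|\ge x\}\le2\exp(-ux^2/(2\rho))$.*

We use the MOSS algorithm of Audibert and Bubeck [2009] as a subroutine.

**Lemma 6** [Lattimore and Szepesvári, 2020, Theorem 9.1]. *On a $1$-subgaussian bandit with $k$ arms, the regret of MOSS with horizon $N$ is at most $39\sqrt{kN}$ plus the sum of the gaps.*

The other subroutine is a sequential test, which we call a **duel**. It has a scale $z\in(0,1]$ and a threshold $b>0$. Let $m=\lceil6/(\varepsilon z)^2\rceil$. After step $s$ the duel

- stops with outcome *remove* if $S_s\ge\max\{b,zs\}$;
- otherwise stops with outcome *keep* if $s\ge m$ and $S_s<zs\,(1+\varepsilon(m/s)^{1/4})$.

**Lemma 7.** *Let $\tau$ be the number of steps in a duel and $E$ the event that its outcome is remove.*

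*(a) If $\delta\le0$, then $\mathbb P(E)\le\exp(-b(z+2|\delta|)/(2\rho))$.*

*(b) If $\delta\ge(1+2\varepsilon)z$, then $\mathbb P(E)\ge3/4$.*

*(c) $\mathbb E[\tau]\le(b/z)\mathbf 1\{\delta>z/2\}+O_\varepsilon(z^{-2})$.*

*(d) $\delta\,\mathbb E[\tau]\le\rho\,b\,\mathbb P(E)+O_\varepsilon(z^{-1})$.*

Part (d) says that the threshold is paid only by duels that remove an arm. The proof is in Appendix B.

## 3 The Algorithm

The algorithm takes $\varepsilon$ and a non-increasing $F:\mathcal D\to(0,\infty)$. It keeps a set $A$ of active arms, initially all of them. Each arm has a recorded gap $v_k$, a threshold $b_k$ and a penalty $h_k$. The last two start at zero. Phase $\ell=0,1,\dots$ has scale $z_\ell=\rho^{-\ell}$ and three stages.

1. **Update.** Set $v_k=z_\ell$ for all $k\in A$. Then for each $k\in A$ set $f_k=F(v^k)$ and $b_k\leftarrow\max\{b_k,\phi(z_\ell,f_k)\}$. If $h_k=0$ and $f_k\ge nz_\ell$, set $h_k=z_\ell$. In the next two stages, $h_k$ is subtracted from every reward of arm $k$.
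2. **Choose a leader.** Run MOSS afresh on $A$ for $N_\ell=|A|\lceil(42/(\varepsilon^3z_\ell))^2\rceil$ rounds. The leader $a_\ell$ is the arm played in a uniformly random one of these rounds.
3. **Eliminate.** For each *challenger* $k\in A\setminus\{a_\ell\}$, run a duel with scale $z_\ell$ and threshold $\rho^2b_k$. One step plays $k$ once and $a_\ell$ a total of $M$ times, and $X_s$ is the leader's average reward minus the challenger's reward. Delete $k$ from $A$ if the outcome is *remove*.

Several ingredients are borrowed. Elimination against an approximately optimal leader follows Karnin et al. [2013], and selecting a random round follows Bubeck et al. [2009]. Penalising arms that are allowed a large regret comes from Lattimore [2015b]. Oversampling the leader to obtain the right constant appears in Jin et al. [2021].

**Theorem 8.** *Let $F:\mathcal D\to(0,\infty)$ be non-increasing and $(L,p)$-regular, and let $M\ge5p$. With $d=d(\mu)$ and $\Lambda=\sup_{d'\ge d}\mathcal LF(d')$, the regret of the algorithm is at most*
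$$
(1+O(\varepsilon))\,\Lambda+O_\varepsilon\big(K+\min\{\Lambda,H(d)\}+LF(\varepsilon d/2)\big).
$$

The proofs use the following properties of $\phi$ without comment. It decreases in both arguments and is at most $2n/y$. The product $x\phi(x,y)$ increases in $x$, and $y\phi(x,y)$ increases in $y$. If $nx\ge y$, then $\phi\ge1/x$. If $nx\le y$, then $2n\log(2)/y\le\phi\le2/x$.

## 4 Proof of Theorem 8

Let arm 1 be optimal, and let the algorithm continue for ever after round $n$. Variables attached to a phase take their values just after its update stage. These values are determined by the history $\mathcal F_\ell$ before the phase.

### Step 1: Setup and preliminary lemmas

Let $\nu_k=\mu_k-h_k$ be the penalised means. In phase $\ell$ put $\nu^*_\ell=\max_{k\in A}\nu_k$ and $g_\ell=\nu^*_\ell-\nu_{a_\ell}$. The *adjusted regret* of a round in this phase is $\nu^*_\ell-\nu_{I_t}\ge0$.

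Penalised means differ by at most 3. By Lemma 6 the conditional expected adjusted regret of stage 2 is therefore at most $42\sqrt{|A|N_\ell}=O_\varepsilon(|A|/z_\ell)$. Dividing by $N_\ell$, and noting that the leader stays active, gives
$$
\mathbb E[g_\ell\mid\mathcal F_\ell]\le\varepsilon^3z_\ell,\qquad \nu^*_\ell-g_\ell-z_\ell\le\nu^*_{\ell+1}\le\nu^*_\ell.\tag{3}
$$

Let $z^*$ be the largest scale not exceeding $\varepsilon d_{\min}$, so that $z^*\ge\varepsilon d_{\min}/2$. A phase is **good** if arm 1 is active and $h_1\le z^*$, and **bad** otherwise. In a good phase $\nu^*_\ell=\nu_1$, and every other active arm satisfies
$$
\nu_1-\nu_k\ge(1-\varepsilon)\Delta_k\ge z^*.\tag{4}
$$

Let $\sigma\le\infty$ be the first bad phase. All later phases are also bad. Put $Y_\ell=0$ for $\ell<\sigma$ and $Y_\ell=\max\{z_\sigma,\mu_1-\nu^*_\ell\}$ for $\ell\ge\sigma$. Let
$$
Y=\sup_{\ell\ge\sigma}\,(Y_\ell+g_\ell),
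$$
with $Y=0$ if $\sigma=\infty$.

An arm $k\ne1$ is **relevant** in phase $\ell$ if it is active and $Y_\ell\le\varepsilon d_k$. The phases in which it is relevant form an initial segment, and in each of them $\mu_1-\nu^*_\ell\le\varepsilon d_k$. For $k\ne1$ define:

- $\ell_k$, the first phase with $z_\ell<d_k$ or $h_k>0$. This is a bounded stopping time, and $z_{\ell_k}\ge d_k/\rho$.
- $\beta_k$, the value of $b_k$ in the last phase before $\ell_k$ in which $k$ is relevant, or zero if there is none. It is $\mathcal F_{\ell_k}$-measurable.
- $G_k$, the number of phases $\ell\ge\ell_k$ in which $k$ is relevant.

The criterion enters through the next lemma, which holds on every sample path.

**Lemma 9.** $\sum_{k\ne1}\beta_k\le\Lambda$.

*Proof.* If $\beta_k>0$, choose a phase $\ell(k)<\ell_k$ in which $k$ is relevant and $\phi(z_{\ell(k)},f_k)=\beta_k$, and put $d'_k=z_{\ell(k)}$. If $\beta_k=0$, put $d'_k=1$. With $d'_1=0$ we have $d'\in\mathcal D$ and $d'\ge d$.

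Phase $\ell(k)$ is good, because relevance in a bad phase $\ell$ forces $z_\ell\le z_\sigma\le\varepsilon d_k$. In phase $\ell(k)$ every active arm $j$, including arm 1, has $v_j=d'_k$. For an inactive arm, $v_j$ is the smallest scale at which it was active, so $v_j\le d'_j$.

Hence $v^k\le(d')^k$, which gives $f_k\ge F((d')^k)$ and $\beta_k\le\phi(d'_k,F((d')^k))$. Summing over $k$ gives $\sum_k\beta_k\le\mathcal LF(d')\le\Lambda$. ∎

**Lemma 10.** *Let $k\ne1$.*

*(a) $\mathbb P\{G_k\ge6+i\mid\mathcal F_{\ell_k}\}\le2^{-i}$ for all integers $i\ge0$.*

*(b) Whenever $k$ is relevant, $b_k\le\rho^{G_k}(2+\beta_k)$ and $1/z_\ell\le\rho^{G_k}(1+\min\{\beta_k,1/d_k\})$.*

*Proof.* (a) Suppose $k$ is relevant in a phase $\ell\ge\ell_k+5$. Then
$$
\nu^*_\ell-\nu_k\ge(1-\varepsilon)d_k+h_k\ge(1-\varepsilon)z_{\ell_k}\ge(1-\varepsilon)\rho^5z_\ell\ge(1+3\varepsilon)z_\ell.
$$
By (3) and Markov's inequality, $g_\ell\le\varepsilon z_\ell$ with conditional probability at least $3/4$. In that case $k$ is a challenger and Lemma 7b applies. So each such phase removes $k$ with conditional probability at least $1/2$.

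(b) The vector $v$ only decreases, so $f_k$ only increases. Therefore $b_k$, like $1/z_\ell$, grows by a factor of at most $\rho$ per phase.

In a relevant phase $\ell<\ell_k$ we have $z_\ell\ge d_k$ and $f_k<nz_\ell$, and so $1/z_\ell\le b_k\le\beta_k$. If instead $\ell_k=0$, then in phase 0 we have $f_k\ge n$, so $b_k\le2$ and $z_0=1$. In either case at most $G_k$ further phases are relevant. ∎

### Step 2: Regret decomposition

By (4), the regret of a round in a good phase is at most its adjusted regret divided by $1-\varepsilon$. In a bad phase it is at most $Y$ plus the adjusted regret.

There is also a direct bound for duels in bad phases whose challenger is not relevant. The leader has gap at most $Y_\ell+g_\ell\le Y$. The challenger is either arm 1 or has $\Delta_k\le2d_k<2Y/\varepsilon$. Consequently
$$
R_\mu(n)\le\frac{2n}{\varepsilon}\mathbb E[Y]+\frac{Q_1+Q_2+Q_3}{1-\varepsilon},\tag{5}
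$$
where the $Q_i$ are the expected adjusted regrets of the following three groups of rounds.

**$Q_1$: stage 2 of the bad phases that begin by round $n$.** If phase $\ell\ge1$ begins by round $n$, then $n\ge N_{\ell-1}\ge|A|/z_\ell^2$. Its stage 2 therefore costs $O_\varepsilon(nz_\ell)$. Phase 0 costs $O_\varepsilon(K)$. Since $\sum_{\ell\ge\sigma}z_\ell=O_\varepsilon(Y)$,
$$
Q_1=O_\varepsilon(K+n\mathbb E[Y]).\tag{6}
$$

**$Q_2$: in good phases, stage 2 and the duel with challenger 1.** These cost nothing if $A=\{1\}$. Otherwise stage 2 costs $O_\varepsilon((|A|-1)/z_\ell)$. The duel costs $Mg_\ell$ per step, and hence $O_\varepsilon(1/z_\ell)$ by Lemma 7c and (3). All active arms other than arm 1 are relevant, so we charge $O_\varepsilon(1/z_\ell)$ to each of them.

**$Q_3$: duels with a relevant challenger $k$.** Here $\delta=\nu_{a_\ell}-\nu_k\le\Delta_k+h_k$, and one step has adjusted regret $\delta+(M+1)g_\ell$. Apply parts (c) and (d) of Lemma 7 given the leader, and then use (3). The expected cost given $\mathcal F_\ell$ is at most
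$$
\rho^3b_k\Big(\mathbb P\{k\text{ is removed in phase }\ell\mid\mathcal F_\ell\}+\varepsilon^2\mathbf 1\{\Delta_k+h_k>z_\ell/2\}\Big)+O_\varepsilon(1/z_\ell).
$$

Arm $k$ is removed at most once. Before phase $\ell_k$ the indicator is non-zero only if $d_k\le z_\ell<4d_k$, which holds for at most $2/\varepsilon$ phases. Summing over the relevant phases and using Lemma 10b,
$$
Q_2+Q_3\le\sum_{k\ne1}\mathbb E\Big[\rho^{3+G_k}(2+\beta_k)(1+2\varepsilon+\varepsilon^2G_k)+O_\varepsilon(1)\,\rho^{G_k}\big(1+\min\{\beta_k,1/d_k\}\big)\Big].
$$
Since $\rho^{G}\le1+\varepsilon G(6/5)^G$, Lemma 10a gives $\mathbb E[\rho^{G_k}(1+2\varepsilon+\varepsilon^2G_k)\mid\mathcal F_{\ell_k}]\le1+O(\varepsilon)$. Lemma 9 now yields
$$
Q_2+Q_3\le(1+O(\varepsilon))\Lambda+O_\varepsilon\big(K+\min\{\Lambda,H(d)\}\big).\tag{7}
$$

### Step 3: Bounding $Y$

This is the only step that uses regularity.

**Lemma 11.** $n\,\mathbb E[Y]=O_\varepsilon(LF(\varepsilon d/2))$.

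*Proof.* Let $D_1=0$ and $D_j=\frac\varepsilon2\max\{d_j\rho^{-G_j},d_{\min}\}$ for $j\ne1$, and put $B=F(D)$. Since $\rho^p\le e^{1/5}$, Lemma 10a gives $\mathbb E[\rho^{pG_j}]\le5$. Applying (2) at $\varepsilon d/2$ shows that
$$
\mathbb E[B]\le5LF(\varepsilon d/2).\tag{8}
$$

We claim that $f_1\le B$ in every phase $\ell\le\sigma$ with $z_\ell\ge z^*$ in which arm 1 is active. Fix $j\ne1$ and write $v_j=z_{\ell'}$ with $\ell'\le\ell$. All phases before $\ell'$ are good and arm $j$ is active in them, so $\ell'\le\ell_j+G_j$. Hence $v_j\ge\max\{d_j\rho^{-G_j-1},z^*\}\ge D_j$, and the claim follows from monotonicity.

Next consider a good phase $\ell$. By Lemma 7a and (4), the probability that arm 1 is removed, given $\mathcal F_\ell$ and the leader, is at most
$$
q_\ell=\exp\big(-\rho\,b_1\max\{z_\ell,z^*\}/2\big).
$$
The phase with scale $w=\max\{z_\ell,z^*\}$ is no later than $\ell$, so the claim gives $b_1\ge\phi(w,B)$. Thus $q_\ell\le(1+nz_\ell/B)^{-\rho}$. Summing geometric series on either side of $nz_\ell=B$ shows that on every sample path
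$$
\sum_{\ell<\sigma}nz_\ell q_\ell=O_\varepsilon(B).\tag{9}
$$

Let $W=z_\sigma+\mu_1-\nu^*_\sigma$, with $W=0$ if $\sigma=\infty$. By (3), $Y\le W+\sum_{\ell\ge\sigma}(g_\ell+z_\ell)$, and so $\mathbb E[Y]=O_\varepsilon(\mathbb E[W])$. Phase $\sigma$ can be bad in two ways.

- Arm 1 has just received the penalty $z_\sigma>z^*$. Then $nz_\sigma\le f_1\le B$, so $nW\le2nz_\sigma\le2B$.
- Arm 1 was removed in the good phase $\ell=\sigma-1$. Then $h_1\le z^*\le g_\ell$ by (4), so $W\le2(g_\ell+z_\ell)$ by (3). Given $\mathcal F_\ell$, this case contributes at most $4z_\ell q_\ell$ to the expectation of $W$.

By (9), $n\mathbb E[W]=O_\varepsilon(\mathbb E[B])$, and (8) completes the proof. ∎

### Step 4: Putting it together

Substituting (6), (7) and Lemma 11 into (5) proves Theorem 8.

For Theorem 1b take $M=\lceil5p\rceil$, and use $\Lambda\le\kappa F(d)$ and $K\le F(d)\le F(\varepsilon d/2)$.

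**Leading constant.** For Theorem 2b, run the algorithm with $\lambda F$ for some $\lambda\in(0,1)$. This function is also $(L,p)$-regular, and $\mathcal L(\lambda F)\le\mathcal LF+2\log(1/\lambda)H$. Choose $\varepsilon$ so that the leading factor in Theorem 8 is at most $1+\gamma$. By doubling, $\lambda$ can then be chosen so that the last term is at most $\gamma F(d)$. The remaining terms are bounded by a multiple of $H(d)$, because $H$ is non-increasing and $K\le2H$. ∎

The lower bounds are proved in Appendix A and the corollaries in Appendix C.

## 5 Discussion

For regular bounds, deciding achievability now requires only the evaluation of (1), and one algorithm achieves every bound that passes the test. That algorithm was designed for the proof and its constants are large. Three questions remain open.

**Unknown horizon.** Suppose a family of bounds $F_n$ is non-decreasing in $n$ and satisfies $F_{2n}\ge cF_n$ for some $c>1$. Then the doubling trick extends Theorem 1b to anytime strategies. We do not know whether the criterion suffices for general slowly growing families.

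**Removing regularity.** Condition (2) is used only in (8), where a few suboptimal arms may survive by luck. It is automatic when $K=2$. We do not know whether it can be dropped for larger $K$.

**Non-monotone bounds.** Regret can be smaller when many arms are optimal [Ji et al., 2026]. Bounds that express this are not monotone, and a criterion for them would presumably need alternatives that raise several arms at once.

## A Lower Bounds

Fix a strategy that achieves $F$ under standard Gaussian noise. Let $T_k$ be the number of times it plays arm $k$. For $d\in\mathcal D$ let $r_k(d)=d_k\mathbb E[T_k]$ under the means $\mu=-d$. Then $\sum_kr_k(d)\le F(d)$.

**Lemma 12.** *If $d_k>0$ and $\alpha\in(0,1]$, then*
$$
r_k(d)+\frac{F(\alpha d^k)}{\alpha}\ge\frac{nd_k}{4}\exp\Big(-\frac{(1+\alpha)^2}{2}\,d_kr_k(d)\Big).
$$

*Proof.* Let $\mu'$ agree with $\mu=-d$ except that $\mu'_k=\alpha d_k$, and let $\mathbb P'$ be the corresponding law. Then $d(\mu')\ge\alpha d^k$, so
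$$
F(\alpha d^k)\ge\frac{n\alpha d_k}{2}\mathbb P'\{T_k<n/2\},\qquad r_k(d)\ge\frac{nd_k}{2}\mathbb P\{T_k\ge n/2\}.
$$
By the Bretagnolle–Huber inequality the two probabilities sum to at least $\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$. The divergence decomposition gives $\mathrm{KL}(\mathbb P,\mathbb P')=(1+\alpha)^2d_k^2\,\mathbb E[T_k]/2$ [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1]. ∎

Fix $d$ and write $f_k=F(d^k)$. Lemma 12 is too weak when $f_k$ is much smaller than $r_k(d)$, so this case needs a separate argument. Call an arm with $d_k>0$ *favoured* if $f_k\le\min\{1/d_k,\sqrt n/8\}$.

**Lemma 13.** *At most one arm is favoured, and a favoured arm satisfies $n/f_k\le60F(d)$.*

*Proof.* Let $k$ be favoured and let $j\ne k$ have $d_j\le d_k$. Obtain $w$ from $d^k$ by raising its $j$th entry from $d_k$ to $1/f_k$. Then $r_j(w)\le F(w)\le f_k$ and $w^j\ge d^j$. Lemma 12, applied at $w$ to arm $j$ with $\alpha=1$, gives $f_k+F(d^j)\ge n/(4e^2f_k)$. Since $f_k\le n/(64f_k)$,
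$$
F(d^j)\ge\frac{n}{60f_k}>\frac{\sqrt n}{8}.
$$
So $j$ is not favoured, which proves uniqueness. The second claim follows by taking $j$ to be the optimal arm, for which $d^j=d$. ∎

**Proof of Theorem 1a.** A favoured arm contributes at most $2n/f_k\le120F(d)$ to $\mathcal LF(d)$. Arms with $64f_k>n$ contribute at most $128K\le128F(d)$ in total.

Define $d'\ge d$ by $d'_k=\min\{1,\max\{d_k,64f_k/n\}\}$ whenever $d_k>0$. For each remaining arm put $u=nd'_k/f_k\ge64$ and $s=d'_kr_k(d')$. Since the arm is not favoured, $d'_kf_k\ge1$, and so $r_k(d')\le sf_k$. Also $F((d')^k)\le f_k$.

Lemma 12 at $d'$ with $\alpha=1$ now gives $1+s\ge(u/4)e^{-2s}$, and hence $3s\ge\log(u/4)$. There are two cases.

- If $d'_k=d_k$, then $\log(1+u)\le\frac53\log(u/4)$ gives $\phi(d_k,f_k)\le10r_k(d')$.
- Otherwise $u=64$, and $\phi(d_k,f_k)\le2n/f_k=128/d'_k\le140r_k(d')$.

These arms contribute at most $140F(d')\le140F(d)$, so the total is below $400F(d)$. ∎

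**Proof of Theorem 2a.** Let $\alpha=\gamma/5$, and let $C$ denote constants that depend only on $\alpha$ and $L$. There are three kinds of arm.

If $f_k\ge1/d_k$, put $s=d_kr_k(d)$. Lemma 12 and doubling give $nd_k/f_k\le4(s+C)e^{(1+\alpha)^2s/2}$. Taking logarithms, $\phi(d_k,f_k)\le(1+4\alpha)r_k(d)+C/d_k$.

If $\sqrt n/8<f_k<1/d_k$, then $nd_k/f_k<64$, and so $\phi(d_k,f_k)\le9/d_k$.

Any other arm is favoured. By Lemma 13 there is at most one, and it satisfies
$$
\phi(d_k,f_k)\le\frac2{d_k}\log\big(1+60d_kF(d)\big)\le\alpha F(d)+\frac C{d_k}.
$$
Summing over the arms gives $\mathcal LF\le(1+5\alpha)F+CH$. ∎

## B Proof of Lemma 7

If the duel continues after a step $s\ge m$, then $zs\le S_s<b$. If it continues after a step $s<m$, then $S_s<\max\{b,zm\}$. Hence
$$
\tau\le b/z+m,\qquad S_{\tau-1}\le b+zm.\tag{10}
$$

(a) For $\lambda=(z+2|\delta|)/\rho$, the supermartingale of Section 2 equals $\exp(\lambda(S_s-zs/2))$. On $E$ it reaches $e^{\lambda b/2}$, so the claim follows from Ville's inequality.

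(b) The outcome *keep* requires $S_s/s<\delta-\varepsilon z$ for some $s\ge m$. By Lemma 5 this has probability at most $2e^{-5/2}<1/4$.

(c) For $\delta>z/2$ use (10). For $\delta\le z/2$ and $s\ge m$, Lemma 5 gives $\mathbb P\{\tau>s\}\le2\exp(-sz^2/(8\rho))$. Sum this over $s$.

(d) We first show that duels ending in *keep* are short, whatever the value of $\delta$. Suppose the outcome is *keep* and $2^rm<\tau\le2^{r+1}m$ with $r\ge1$. For $s=2^{r-1}m$,
$$
S_s/s\ge z+\varepsilon z\,2^{-(r-1)/4},\qquad S_\tau/\tau<z+\varepsilon z\,2^{-r/4}.
$$
One of these two averages differs from $\delta$ by at least $\varepsilon z2^{-r/4}/12$. By Lemma 5 this has probability at most $2\exp(-2^{r/2}/120)$. Summing over $r$ gives $\mathbb E[\tau\mathbf 1_{E^c}]=O(m)$. With (10), it follows that $z\mathbb E[\tau]\le b\,\mathbb P(E)+O(zm)$.

To bound the overshoot, note that $|X_\tau-\delta|^2\le\sum_{s\le\tau}(X_s-\delta)^2$ and $\operatorname{Var}X_1\le\rho$. Therefore
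$$
\mathbb E|X_\tau|\le3+\sqrt{\rho\,\mathbb E[\tau]}\le3+\varepsilon z\,\mathbb E[\tau]+\frac1{\varepsilon z}.
$$
On $E$ we have $S_\tau\le b+zm+|X_\tau|$, and on $E^c$ we have $S_\tau\le2z\tau$. By Wald's identity,
$$
\delta\,\mathbb E[\tau]=\mathbb E[S_\tau]\le(1+\varepsilon)\,b\,\mathbb P(E)+O_\varepsilon(1/z).\qquad∎
$$

## C Proofs of the Corollaries

**Proof of Corollary 3.** The function $y\mapsto y-K-\sum_k\phi(d_k,y)$ is continuous and increasing, and it also increases with $d$. So $\Psi$ is well defined and non-increasing. If $D\le d$, then $\Psi(D)\ge\Psi(d)$, and hence
$$
\Psi(D)\le K+\sum_{k:d_k>0}\frac{d_k}{D_k}\,\phi(d_k,\Psi(d)).
$$
Thus $\Psi$ is regular and doubling with $L=2$ and $p=1$.

Let $F$ be symmetric and achievable. Exchanging the entries of $d^k$ at $k$ and at the optimal arm of $d$ gives a vector that dominates $d$. So $F(d^k)\le F(d)$. By Theorem 1a,
$$
401F(d)\ge K+\mathcal LF(d)\ge K+\sum_k\phi(d_k,401F(d)),
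$$
which means that $401F\ge\Psi$.

For achievability, order the arms so that $0=d_1<d_2\le\dots\le d_K$, and write $\Psi=\Psi(d)$. For $k\ge2$ put $w_k=\phi(d_k,\Psi)$ and $W_k=\sum_{j\ge k}w_j$. By symmetry $\Psi(d^k)\le\Psi$, so the equation defining $\Psi(d^k)$ gives
$$
\Psi(d^k)\ge K+(k-1)w_k+\sum_{j>k}w_j\ge W_k.
$$

If $nd_k\le\Psi$, then $w_k\ge w_j\log2$ for all $j$, and so $\Psi(d^k)\ge\Psi\log2$. This gives $\phi(d_k,\Psi(d^k))\le\frac32w_k$, and also $w_k\le2/d_k$. If $nd_k>\Psi$, then $w_k\ge1/d_k$ and $\phi(d_k,\Psi(d^k))\le w_k+\frac2{d_k}\log(\Psi/W_k)$. In both cases
$$
\phi(d_k,\Psi(d^k))\le w_k+\min\{w_k,1/d_k\}\big(1+2\log(\Psi/W_k)\big).
$$
Comparison with an integral gives
$$
\sum_kw_k\big(1+2\log(\Psi/W_k)\big)^2\le\Psi\int_0^1\big(1+2\log(1/x)\big)^2dx=13\Psi.
$$
By Cauchy–Schwarz, $\mathcal L\Psi\le\Psi+4\sqrt{\Psi\min\{\Psi,H\}}$. This is at most $5\Psi$ and at most $(1+\gamma)\Psi+4H/\gamma$. Apply Theorems 1b and 2b and rescale $\gamma$. ∎

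**Proof of Corollary 4.** For $z\le x$ we have $\phi(z,f(z))\le(x/z)\phi(x,f(x))$. So $x\psi(x)$ is non-decreasing and $F$ is $(1,1)$-regular.

If $d_1=0$, then $\mathcal LF(d)=\sum_{k\ne1}\phi(d_k,f(d_k))\le F(d)$.

If $d_1>0$, then the arms other than arm 1 contribute at most $K\psi(d_{\min})\le F(d)$. For arm 1 put $z=d_1$ and $y=f(z)\le F(d)$. Then $F(d^1)\ge\phi(z,y)$, and there are two cases.

- If $nz\le y$, then arm 1 contributes at most $2n/\phi(z,y)\le y/\log2$.
- If $nz>y$, then it contributes at most $\phi(z,1/z)\le\phi(z,y)+\frac2z\log(1+zy)\le3y$.

Hence $\mathcal LF\le4F$, and Theorem 1b applies.

Finally, let $F'$ be achievable and at most $F$ wherever $d_1>0$. For $d_1=0$ and any $d'\ge d$, Theorem 1a gives
$$
400F'(d)\ge400F'(d')\ge\sum_{k\ne1}\phi(d'_k,f(d'_k)).
$$
Take the supremum over $d'$ and add the inequality $F'(d)\ge K$. ∎

## D Table of Notation

| Symbol | Meaning |
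|---|---|
| $d(\mu)$, $d^k$ | gap vector, and its alternative with arm $k$ optimal |
| $\phi$, $\mathcal LF$ | see (1) |
| $H(d)$ | $\sum_{k:d_k>0}1/d_k$ |
| $\varepsilon$, $\rho$, $z_\ell$ | $1/M$, $\ 1+\varepsilon$, $\ \rho^{-\ell}$ |
| $v_k$, $b_k$, $h_k$ | recorded gap, threshold and penalty of arm $k$ |
| $\nu_k$, $a_\ell$, $g_\ell$ | penalised mean, leader, and the leader's penalised gap |
| $z^*$, $\sigma$, $Y$, $\ell_k$, $\beta_k$, $G_k$ | see Step 1 of Section 4 |
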